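# Product Re-ranking with Multiple Purchases: A Phase Transition in Revenue and in Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple-purchase ranking model of Xu et al., a consumer moves on to the next product with probability $q$ after skipping one and with probability $qs$ after buying one. The retailer sees her features and fixes a list in advance. When the features are hidden, each purchase is informative, and he may re-rank the rest of the list. We ask how much this is worth and whether it can be done efficiently. Both answers change at $q+qs=1$.

Below this threshold, the supremum of the gain over the best fixed list is exactly $(1-q)/(1-q-qs)$, and the optimal policy has a polynomial-time approximation scheme (PTAS). At the threshold, the largest gain with $N$ products is $\Theta(\log N)$. Above it, the largest gain is $\Theta(N^{1-1/\alpha})$, where $q^\alpha+(qs)^\alpha=1$. Under the Exponential Time Hypothesis (ETH), there is no constant-factor approximation at the threshold and no $N^{1-1/\alpha-\delta}$-approximation above it, where a fixed list therefore has the best approximation exponent of any efficient policy.

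## 1 Introduction

Most models of product ranking end the visit at the first purchase. The retailer then has no reason to revise his list, because a consumer who is still present has rejected everything so far. Xu et al. [1] let the consumer keep shopping, subject to a geometric attention span and a geometric purchase budget. They derive the optimal list for a consumer with known parameters and learn these parameters from observed features.

Multiple purchases also give the retailer an option that [1] does not study. He can learn about an anonymous consumer from what she buys and change what she sees next. However, every observation uses up attention, and every purchase also uses up budget. Can he learn her tastes faster than he loses her?

We show that the answer depends on whether the two continuation probabilities, $q$ and $qs$, sum to more than one. The same threshold decides whether a near-optimal policy can be computed.

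| Regime | Worst-case gain over the best list | Approximation in polynomial time |
|---|---|---|
| $q+qs<1$ | exactly $\frac{1-q}{1-q-qs}$ | PTAS |
| $q+qs=1$ | $\Theta(\log N)$ | $O(\log N)$, and no constant under ETH |
| $q+qs>1$ | $\Theta(N^{1-1/\alpha})$ | $O(N^{1-1/\alpha})$, and no smaller exponent under ETH |

This paper makes three contributions.

- We determine the worst-case gain from re-ranking. The rates stay the same if $N$ is replaced by the number of consumer types, the dimension of their tastes, or the ratio of the highest to the lowest price.
- For every $q$, $s$ and number of types, we give a formula for this gain that is correct within a factor of two.
- We prove that, under ETH, a PTAS exists if and only if $q+qs<1$, and we find the optimal approximation exponent above the threshold.

## 2 Related Works

**Consumer choice model.** The model of [1] extends the single-purchase model of Cao and Sun [2]. Chen, Li and Yang [3] allow more general attention spans, with independent interests and fixed lists. Penumatsa and Udwani [4] study sequential offers with correlated values and random deadlines. They sell one item and note that adaptivity is then useless.

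**Adaptive ranking and adaptivity gaps.** The closest earlier work is that of Brandt et al. [5]. They introduce ranking trees for search users with hidden intents, study the gain over static rankings, and give algorithms that do at least as well as the best static ranking. Kamble, Fawaz and Silveira [6] analyze greedy recommendation to a hidden type over a geometric horizon. Planning for hidden types who leave when dissatisfied is studied in [7, 8]. Constant adaptivity gaps are known for submodular probing under independence [9], and Chawla et al. [10] relate adaptive search under correlation to optimal decision trees. To our knowledge, neither the threshold nor the exponent obtained here appears in this literature.

**Tools.** The equation for $\alpha$ is Shannon's capacity equation for symbols of unequal cost [11], and our extremal trees are Tunstall trees [12]. The hardness proof starts from the parameterized inapproximability theorem of Guruswami et al. [13]. It uses the standard decoding argument for label cover [14] and small-bias spaces [15].

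## 3 Preliminaries

A retailer (he) has products $[N]$. Product $k$ earns $r_k>0$ when a consumer (she) buys it. Let $\rho=r_{\max}/r_{\min}$.

**Consumer choice model with hidden types.** The consumer has one of $K$ types, and type $\theta$ has probability $\mu_\theta$. Given $\theta$, her interests $X_k\sim\mathrm{Ber}(\lambda_{\theta,k})$ are independent. As in [1], she has an attention span $V$ and a purchase budget $B$, independent of each other and of everything else, with
$$P(V>i)=q^i,\qquad P(B>i)=s^i,\qquad q,s\in(0,1).$$
She views products one at a time and buys those that interest her, until she has viewed $V$ or bought $B$. Write $w=qs$. The retailer knows all parameters but does not observe $\theta$.

Let $m\le\min\{N,K\}$ be the rank of the matrix $(\lambda_{\theta,k})$. In the linear model of [1], $m\le m_x+1$ whenever the joint features are affine in the $m_x$ consumer features.

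**Revenue optimization.** A *history* is a binary string $\nu$, where 1 denotes a purchase and 0 a skip. We write $\preceq$ for the prefix order. A *policy* $\pi$ assigns to each history of length less than $N$ a product not yet shown. Such a policy needs to re-rank only after purchases. A policy specified on part of the tree is completed arbitrarily, which cannot lower its revenue.

Let $Y$ be the string of responses that the consumer would give if she never left, so $Y_{i+1}=X_{\pi(Y_1\cdots Y_i)}$. After a history $\nu$ with $j$ zeros and $u$ ones, she is still present with probability
$$D(\nu)=q^{j+u}s^u=q^jw^u.$$
Hence
$$\mathrm{Revenue}(\pi)=\sum_\nu D(\nu)\,r_{\pi(\nu)}\,P(\nu1\preceq Y).\tag{1}$$

Let $\mathrm{Adaptive}$ be the maximum of (1) over policies, and let $\mathrm{Static}$ be its maximum over fixed lists. Define $\mathrm{Gain}=\mathrm{Adaptive}/\mathrm{Static}$.

Put $R_1=\max_k r_k\mathbb E[\lambda_{\theta,k}]$ and assume $R_1>0$. The term of $\nu$ in (1) is at most $D(\nu)R_1$. Position $i+1$ of a fixed list earns at most $q^iR_1$, so
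$$R_1\le \mathrm{Static}\le \frac{R_1}{1-q}.\tag{2}$$

**Lemma 3.1.** *If $K=1$, then $\mathrm{Adaptive}=\mathrm{Static}$.*

Thus fixed lists lose nothing when the consumer's parameters are known.

**The exponent.** Let $\alpha>0$ be the unique solution of
$$q^\alpha+w^\alpha=1.$$
Then $\alpha-1$ has the sign of $q+w-1$. Define $g(n)=1+\ln n$ if $\alpha=1$, and $g(n)=n^{1-1/\alpha}$ if $\alpha>1$. Constants in asymptotic notation depend only on $q$ and $s$.

## 4 Value of Re-ranking Given the Consumer Population

**Theorem 4.1.**

1. *If $q+w<1$, the supremum of $\mathrm{Gain}$ over all instances is $(1-q)/(1-q-w)$.*
2. *If $q+w\ge1$, every instance satisfies*
$$\mathrm{Gain}\le \mathrm{Adaptive}/R_1=O\big(g(\min\{m,\rho\})\big).$$
*For every $n\ge1$, some instance with $N,K,m,\rho\le n$ has $\mathrm{Gain}=\Omega(g(n))$.*

**Remark.** The weights $D(\nu)$ of the histories of length $i$ sum to $(q+w)^i$. A policy can reserve a different niche product for each of these histories, whereas a list has one position for all of them. This is the source of the threshold. The theorem also shows that a large gain needs both varied tastes and dispersed prices.

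The next result has no hidden dependence on $q$ and $s$. Let $\mathcal S$ consist of the empty history and all histories ending in 1. These are the moments at which a new list is chosen. Let $S_K$ be the sum of the $K$ largest values of $D$ on $\mathcal S$, counted with multiplicity.

**Theorem 4.2.** *For all $q$, $s$ and $K$, the supremum of $\mathrm{Gain}$ over instances with $K$ types lies in $[S_K,2S_K]$.*

**Remark.** Xu et al. estimate $q=0.870$ and $s=0.907$ from Taobao data. These values are well above the threshold and give $1-1/\alpha\approx0.74$ and $S_{10}\approx6.26$. With this browsing behavior, there are populations of ten hidden segments for which re-ranking multiplies revenue by more than six.

## 5 Computation of the Re-ranking Policy

Fix rational $q$ and $s$. The input lists the rational numbers $r_k$, $\mu_\theta$ and $\lambda_{\theta,k}$. A *$C$-approximation* is a deterministic algorithm that computes the next product from the input and the history in polynomial time, and earns at least $\mathrm{Adaptive}/C$.

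### 5.1 Algorithms

**Theorem 5.1.**

1. *If $q+w<1$, then for every $\delta\in(0,1/2]$, a policy earning at least $(1-\delta)\mathrm{Adaptive}$ can be computed in time $(2N)^{O(\log(1/\delta))}$ times a polynomial in the input size.*
2. *If $q+w\ge1$, any list headed by a product attaining $R_1$ is an $O(g(N))$-approximation.*

### 5.2 Hardness Analysis

The second algorithm ignores the consumer's responses. Our main result shows that its exponent nevertheless cannot be improved.

**Theorem 5.2.** *Assume ETH.*

1. *If $q+w=1$, there is no $C$-approximation for any constant $C$.*
2. *If $q+w>1$, there is no $N^{1-1/\alpha-\delta}$-approximation for any $\delta\in(0,1-1/\alpha)$.*

**Remark.** The transition is caused by re-ranking. The best fixed list has a PTAS for every fixed $q$, because positions beyond $d$ earn at most $q^dR_1/(1-q)$.

We should not expect NP-hardness. Each product is shown once, so histories of length at least $d$ earn at most $q^dNR_1$. Truncating at logarithmic depth therefore gives a quasi-polynomial approximation scheme in every regime.

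The reduction replaces each product of an extremal instance by many variants, each of which appeals to only part of its original audience. If a given constraint system is satisfiable, the retailer can choose variants whose audiences overlap substantially. Otherwise, every long sequence of informative purchases loses almost all consumers. The main difficulty is that the retailer may test variants adaptively, and we control this with a supermartingale.

## 6 Conclusion

With multiple purchases and hidden tastes, the sum $q+qs$ governs both the value and the complexity of re-ranking. Below one, the gain is bounded and can be captured almost fully in polynomial time. Above one, the gain can be polynomial, but under ETH no efficient policy has a better worst-case exponent than a fixed list. At the threshold, we leave open whether an $o(\log N)$-approximation exists.

## Appendix A. Limitations and Societal Impacts

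Our results are worst-case statements about a known population, and we report no experiments. We also assume that all types share $q$ and $s$. The upper bound in Theorem 4.1(2) still holds if each type has its own parameters with $q_\theta\le q$ and $q_\theta s_\theta\le w$, since raising these parameters increases revenue and leaves $R_1$ unchanged.

Re-ranking infers the tastes of consumers who have not disclosed them, which may matter for privacy.

## Appendix B. Omitted Proofs

### B.1 Proof of Lemma 3.1

We use induction on $N$. Suppose product $k$ is shown first. By independence, both responses leave the same problem on the other products, up to the factor $q$ or $w$. One fixed list is optimal for that problem, so it can be used after either response. ∎

### B.2 Proof of Theorem 4.1

We need three lemmas. Let $p=w^\alpha\le1/2$. For real $n\ge1$, define
$$\mathcal T_n=\{\nu: D(\nu)^\alpha\ge1/n\},\qquad W_n=\sum_{\nu\in\mathcal T_n}D(\nu).$$
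The set $\mathcal T_n$ is finite and closed under prefixes. Let $\partial\mathcal T_n$ be the set of one-bit extensions of its members that lie outside it.

**Lemma B.1.** *We have $n/2\le|\mathcal T_n|<|\partial\mathcal T_n|\le n/p$. If $\alpha\ge1$, then $W_n=\Theta(g(n))$.*

*Proof.* An i.i.d. $\mathrm{Ber}(p)$ sequence begins with $\nu$ with probability $D(\nu)^\alpha$. It begins with exactly one of the $|\mathcal T_n|+1$ members of $\partial\mathcal T_n$, and each of these has probability in $[p/n,1/n)$. Hence $n<|\mathcal T_n|+1\le n/p$. Since $|\mathcal T_n|\ge1$, this gives the first statement. For the second,
$$W_n=\int_0^1\big|\mathcal T_{\min\{n,t^{-\alpha}\}}\big|\,dt=\Theta\Big(\int_0^1\min\{n,t^{-\alpha}\}\,dt\Big)=\Theta(g(n)).\qquad∎$$

**Lemma B.2.** *For every policy and every $\sigma\in\mathcal S$, the histories $\sigma,\sigma0,\sigma00,\dots$ together contribute at most $D(\sigma)\,\mathrm{Static}$ to (1).*

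*Proof.* Their contribution is
$$D(\sigma)\sum_jq^j\,r_{\pi(\sigma0^j)}\,P(\sigma0^j1\preceq Y).$$
Consider the fixed list beginning with $\pi(\sigma),\pi(\sigma0),\dots$. If $\sigma0^j1\preceq Y$, the first product in this list that interests the consumer is at position $j+1$. She reaches it with probability $q^j$. So this list earns at least the sum over $j$. ∎

**Lemma B.3.** *We have $\mathbb E[\max_k r_k\lambda_{\theta,k}]\le mR_1$.*

*Proof.* We use a standard comparison of trace and rank. Let $k(\theta)$ attain the maximum, and put
$$A_{jk}=\mathbb E\big[r_j\lambda_{\theta,j}\,\mathbb I[k(\theta)=k]\big].$$
The matrix $A$ is nonnegative with row sums at most $R_1$, so its eigenvalues have modulus at most $R_1$. Its rank is at most $m$, so at most $m$ eigenvalues are nonzero. Its trace is the expectation in the statement. ∎

**Upper bound below the threshold.** Every history is uniquely of the form $\sigma0^j$ with $\sigma\in\mathcal S$. By Lemma B.2,
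$$\mathrm{Gain}\le\sum_{\sigma\in\mathcal S}D(\sigma)=1+w\sum_{i\ge0}(q+w)^i=\frac{1-q}{1-q-w}.$$

**Upper bound in $m$.** The histories in $\mathcal T_m$ contribute at most $W_mR_1$. Once the history leaves $\mathcal T_m$, the successive displays have weights at most $m^{-1/\alpha}q^j$ for $j=0,1,\dots$. Given the type and the past, each has expected unweighted revenue at most $\max_kr_k\lambda_{\theta,k}$. Lemmas B.1 and B.3 give
$$\mathrm{Adaptive}\le\Big(W_m+\frac{m^{1-1/\alpha}}{1-q}\Big)R_1=O(g(m))R_1.$$

**Upper bound in $\rho$.** Fix $j\ge0$. The history $0^j$ contributes at most $q^jR_1$. The histories $0^j1\nu$ with $\nu\in\mathcal T_\rho$ contribute at most $q^jwW_\rho R_1$. Since $P(0^j1\preceq Y)\le R_1/r_{\min}$, those with $\nu\notin\mathcal T_\rho$ contribute at most
$$\frac{R_1}{r_{\min}}\cdot\frac{q^jw\,\rho^{-1/\alpha}\,r_{\max}}{1-q}=\frac{q^jw\,\rho^{1-1/\alpha}}{1-q}R_1.$$
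Summing over $j$ gives $\mathrm{Adaptive}=O(g(\rho))R_1$.

**Lower bounds.** Take $\mathcal T_n$ as the set of products and $\partial\mathcal T_n$ as the set of types, with $\mu_\theta=D(\theta)^\alpha$. Type $\theta$ is interested in product $\nu$ exactly when $\nu1\preceq\theta$. This event has probability $pD(\nu)^\alpha$, and we let $r_\nu$ be its reciprocal. Then $R_1=1$ and $\rho\le n$.

The policy that shows product $\nu$ at history $\nu$ earns at least $W_n$. By (2),
$$\mathrm{Gain}\ge(1-q)W_n.$$
If $q+w<1$, then $W_n\to1/(1-q-w)$ as $n\to\infty$, which proves part 1. For part 2, use the construction with $pn$ in place of $n$ and apply Lemma B.1. If $pn<1$, then $g(n)=O(1)$ and one product with one type suffices. ∎

### B.3 Proof of Theorem 4.2

Let $\mathcal S_K$ consist of $K$ members of $\mathcal S$ with the largest weights. It contains every prefix in $\mathcal S$ of each of its members, because a proper prefix has strictly larger weight.

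**Upper bound.** By Lemma B.2, the histories $\sigma0^j$ with $\sigma\in\mathcal S_K$ contribute at most $S_K\,\mathrm{Static}$. All other revenue is collected after the history first equals a member of $\mathcal S\setminus\mathcal S_K$, whose weight is at most $S_K/K$.

Let $\mathrm{Static}_\theta$ be the optimal revenue from type $\theta$ alone. By Lemma 3.1, the remaining revenue given $\theta$ is at most $(S_K/K)\mathrm{Static}_\theta$. The list that is optimal for $\theta$ shows that $\mu_\theta\mathrm{Static}_\theta\le\mathrm{Static}$. Summing over the $K$ types bounds the remaining revenue by $S_K\,\mathrm{Static}$.

**Lower bound.** Take $\mathcal S_K$ as the set of types, with $\mu_\sigma$ proportional to $\varepsilon^{2|\sigma|}$. Let $M$ exceed the length of each of them. Create products $(\sigma,j)$ for $\sigma\in\mathcal S_K$ and $0\le j<M$, with price $1/(\varepsilon\mu_\sigma)$. Product $(\sigma,j)$ interests type $\sigma$ with probability $\varepsilon$, interests every type extending $\sigma0^j1$ with certainty, and interests no other type. Then $R_1\le1+K\varepsilon$.

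Show $(\sigma,j)$ at history $\sigma0^j$. Type $\sigma$ surely produces the history $\sigma$. Her next purchase contributes at least $D(\sigma)\sum_{j<M}(q(1-\varepsilon))^j$ to (1). Sum over $\sigma$, divide by the upper bound in (2), and let $M\to\infty$ and $\varepsilon\to0$. The resulting lower bound on $\mathrm{Gain}$ tends to $S_K$. ∎

### B.4 Proof of Theorem 5.1

If $q+w<1$, histories of length at least $d$ contribute at most $R_1(q+w)^d/(1-q-w)$. This is at most $\delta\,\mathrm{Adaptive}$ for some $d=O(\log(1/\delta))$. The best policy for the first $d$ displays is found by backward induction over sequences of at most $d$ product–response pairs. There are $O((2N)^d)$ such sequences, and the probability of each can be computed from the input.

Part 2 follows from Theorem 4.1 and $m\le N$. ∎

### B.5 Proof of Theorem 5.2

#### B.5.1 The constraint system

A *2-CSP* has $v$ variables over an alphabet $\Sigma$ and constraints $e_0,\dots,e_{\ell-1}$, each on two distinct variables. Its *value* is the largest fraction of constraints that one assignment satisfies. We use two published results.

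**Fact 1** ([13], Theorem 1.2, with the standard amplification noted in its footnote 2). *Assume ETH. For every $\eta>0$ and computable $f$, no algorithm running in time $f(v)$ times a polynomial in the input size distinguishes satisfiable 2-CSPs from those of value at most $\eta$.*

**Fact 2** ([15]). *In time $\mathrm{poly}(t/\varepsilon)$, one can construct a multiset in $\{0,1\}^t$ on which every nonconstant parity character has mean in $[-\varepsilon,\varepsilon]$.*

Fix a large constant $L\ge4$ and apply Fact 1 with $\eta=L^{-3}/2$. We normalize the instance in two steps, both of which preserve satisfiability.

First, if the constraints on a pair of variables form a fraction $\varphi$ of all constraints, replace them by $\lfloor2v^2\varphi\rfloor$ copies of their conjunction. Between $v^2$ and $2v^2$ constraints remain, and the value at most doubles.

Second, delete isolated variables, and let $\Delta\ge L$ be a common multiple of all products $\deg(a)\deg(a')$ of two degrees. Replace each variable $a$ by $\deg(a)$ copies. Impose each constraint on $a,a'$ exactly $\Delta/(\deg(a)\deg(a'))$ times on every pair of their copies. Every variable now has degree $\Delta$. Choosing one copy of each variable at random shows that the value does not increase.

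The degree and the number of constraints are bounded by a computable function of the original number of variables. We may also take a disjoint union of copies of the whole instance, which preserves the degree and the value. From now on, $v$ and $\ell$ refer to the resulting instance. Thus $v\Delta=2\ell$, $\ell\ge\Delta\ge L$, and the value is either 1 or at most $L^{-3}$.

A *literal* is a variable together with a value. An *option* for a constraint is a pair of literals satisfying it. We may assume that every constraint has an option.

**Lemma B.4.** *Suppose the value is at most $L^{-3}$. If a set of $J$ literals contains options for $h$ different constraints, then $J\ge\frac v2(Lh/\ell-1)$.*

*Proof.* At most $J/L$ variables have more than $L$ literals in the set, and they meet at most $\Delta J/L$ constraints. Assign every other variable a uniformly random one of its literals in the set, if it has any. Each of the remaining covered constraints is satisfied with probability at least $L^{-2}$. There are therefore at most $L^2\cdot L^{-3}\ell$ of them. Hence $Lh\le\Delta J+\ell$, and $\Delta=2\ell/v$ gives the result. ∎

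#### B.5.2 An ideal population

Let $\mathcal T$ be a prefix-closed set of binary strings of length less than $\ell$. Let $\gamma\in(0,1)$, and write $\gamma^v=e^{-\tau}$.

- For every $\nu\in\mathcal T$ and every option $o$ for $e_{|\nu|}$, there is a product $(\nu,o)$ with price $2^{|\nu|+1}$. We call $|\nu|$ its *level*.
- A type is an independent pair $(Z,\Gamma)$. The string $Z$ is uniform on $\{0,1\}^\ell$. The set $\Gamma$ contains each literal independently with probability $\gamma$.
- This type is interested in $(\nu,o)$ exactly when $\nu1\preceq Z$ and $o\subseteq\Gamma$.

Put $\beta=w/(1-q)$ and $c=(1-q)/4$.

**Proposition B.5.** *If the 2-CSP is satisfiable, then*
$$\mathrm{Adaptive}\ge e^{-\tau}\sum_{\nu\in\mathcal T}D(\nu).\tag{3}$$
*If its value is at most $L^{-3}$, then*
$$\mathrm{Adaptive}\le\frac1{w(1-w)}\sum_{h=1}^{\ell}\beta^h\exp\big(-c\tau(Lh/\ell-1)^+\big).\tag{4}$$

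*Proof.* Given a satisfying assignment, show $(\nu,o)$ at history $\nu\in\mathcal T$, where $o$ is the assignment's option for $e_{|\nu|}$. With probability $\gamma^v$, all literals of the assignment lie in $\Gamma$. On this event, the responses copy $Z$ while the history is in $\mathcal T$. So each $\nu\in\mathcal T$ contributes at least $\gamma^vD(\nu)$, which proves (3).

For (4), fix any policy.

*Step 1: records.* Call a response 1 a *record* if its product has a higher level than every product that received a 1 before. Let $\Phi_h$ be the contribution of the $h$-th record to (1). There are at most $\ell$ records.

Consider the $j$-th response 1 after a record and before the next record. Its price is at most that of the record, and its weight is at most $w^j$ times that of the record. Therefore
$$\mathrm{Revenue}(\pi)\le\frac1{1-w}\sum_{h=1}^\ell\Phi_h.\tag{5}$$

Let $H_h(\Gamma)$ be the set of histories that have positive probability given $\Gamma$ and end with the $h$-th record. If $y\in H_h(\Gamma)$ ends with a purchase of $(\nu,o)$, then $y\preceq Y$ requires $\nu1\preceq Z$. Its conditional probability is thus at most the reciprocal of the price. The purchase has weight $D(y)/w$, so
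$$\Phi_h\le\frac1w\,\mathbb E\sum_{y\in H_h(\Gamma)}D(y).\tag{6}$$

*Step 2: a killed walk.* At a given history, let $x=\nu'1$ if the latest record is $(\nu',o')$, and let $x$ be empty if there is no record. Any consumer with this history has $x\preceq Z$.

Call the next display $(\nu,o)$ *open* if $o\subseteq\Gamma$ and $x\preceq\nu$. A response 1 to an open display is a record. If the display is not open, the response is determined by $\Gamma$ and $x$: it is 1 exactly when $o\subseteq\Gamma$ and $\nu1\preceq x$. Such a response is never a record.

Given $\Gamma$, define a random walk down the policy's tree.

- At an open display, it takes response 0 with probability $q$ and response 1 with probability $1-q$.
- At any other display, it takes the determined response with probability $q$ and is killed otherwise.

The walk visits $y\in H_h(\Gamma)$ with probability $(1-q)^hq^{|y|-h}$. Since $w\le q$, we have $D(y)\le w^hq^{|y|-h}$. The walk visits at most one member of $H_h(\Gamma)$, so (6) gives
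$$\Phi_h\le\frac{\beta^h}{w}\,P(\text{the walk makes at least }h\text{ records}).\tag{7}$$

*Step 3: a supermartingale.* A step of the walk depends on $\Gamma$ only through the two literals on display. We may therefore reveal whether a literal lies in $\Gamma$ when it is first displayed. Let $J$ count the revealed literals that lie in $\Gamma$, and put $\zeta=\gamma^{-(1-q)/2}\ge1$. We claim that
$$\zeta^J\cdot\mathbb I[\text{the walk has not been killed}]$$
is a supermartingale.

A step with no new literal cannot increase it. At a step with $j\in\{1,2\}$ new literals, the walk survives with probability $q$ unless all $j$ lie in $\Gamma$. The expected multiplier is therefore at most
$$q(1-\gamma+\gamma\zeta)^j+(1-q)(\gamma\zeta)^j\le q(1-\gamma+\gamma\zeta^2)+(1-q)\gamma\zeta^2=q(1-\gamma)+\gamma^q.$$
The inequality uses $\zeta\ge1$ for $j=1$, and convexity and $\gamma^2\le\gamma$ for $j=2$. The weighted AM–GM inequality gives $\gamma^q\le q\gamma+1-q$. So the multiplier is at most 1, as claimed.

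Records have distinct levels. At the $h$-th record, the revealed part of $\Gamma$ therefore contains options for $h$ different constraints, and Lemma B.4 gives $J\ge\frac v2(Lh/\ell-1)^+$. The walk has at most $N$ steps, so optional stopping yields
$$P(\text{the walk makes at least }h\text{ records})\le\zeta^{-\frac v2(Lh/\ell-1)^+}=\exp\big(-c\tau(Lh/\ell-1)^+\big).$$
Together with (5) and (7), this proves (4). ∎

#### B.5.3 An explicit population

The ideal population has too many types to write down, so we replace it by a smaller one.

**Lemma B.6.** *Let $\gamma\in\{2^{-b},1-2^{-b}\}$ for an integer $b\ge1$. In time $2^{O(\ell)}\mathrm{poly}(b,|\Sigma|)$, one can list a population with deterministic interests on which every policy's revenue is within $2/(1-q)$ of its ideal revenue.*

*Proof.* Give each literal its own block of $b$ bits. Put the literal in $\Gamma$ if its block is zero (when $\gamma=2^{-b}$) or nonzero (when $\gamma=1-2^{-b}$). Uniform bits give the ideal population.

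Choose $d=O(\ell)$ with $q^d2^\ell\le1$. Draw the bits from the multiset of Fact 2 with $\varepsilon=16^{-d}2^{-\ell}$, and keep $Z$ uniform and independent. This population can be listed in the stated time.

Fix a policy and $Z$. The weighted revenue of the first $d$ displays is computed by a decision tree with at most $2d$ membership queries to $\Gamma$. The tree has at most $4^d$ leaves, with values in $[0,2^\ell/(1-q)]$. The indicator of each query's answer has Fourier $\ell_1$-norm at most 2, so the indicator of each leaf has norm at most $4^d$. The expectation therefore changes by at most
$$\frac{16^d\,2^\ell\,\varepsilon}{1-q}=\frac1{1-q}.$$
In both populations, the later displays contribute between 0 and $q^d2^\ell/(1-q)\le1/(1-q)$. ∎

#### B.5.4 Choice of parameters

**The case $q+w=1$.** Here $\beta=1$. Let $\mathcal T$ contain all strings of length less than $\ell$, so that $\sum_{\nu\in\mathcal T}D(\nu)=\ell$. Take $\gamma=1-2^{-b}$ with $2v\le2^b<4v$. Then $\tau\in[1/4,1]$.

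By (3) and Lemma B.6, the explicit instance has optimum at least $\ell/e-O(1)$ in the satisfiable case. In the other case, the summand in (4) is nonincreasing in $h$, so the sum is at most
$$\int_0^\infty e^{-c\tau(Lt/\ell-1)^+}dt=\frac\ell L\Big(1+\frac1{c\tau}\Big).$$
Since $\ell\ge L$, the optimum is then $O(\ell/L)$. For sufficiently large $L$, the ratio of the two bounds exceeds $4C$.

**The case $q+w>1$.** Here $\beta>1$. Require $c\sqrt L\ge\ln\beta$, and take the fewest disjoint copies of the 2-CSP for which $\ell\ge L\ln|\Sigma|$. Put
$$n=q^{-\alpha(\ell-1)},\qquad \mathcal T=\mathcal T_n=\{\nu:D(\nu)\ge q^{\ell-1}\}.$$
All strings in $\mathcal T$ have length less than $\ell$. By Lemma B.1,
$$N\le|\Sigma|^2|\mathcal T|\le e^{2\ell/L}n/p.$$

Take $\gamma=2^{-b}$ with $\tau=bv\ln2\in[\ell/\sqrt L,\,2\ell/\sqrt L]$. Such an integer $b$ exists because $v\ln2\le2\ell/L\le\ell/\sqrt L$, and it satisfies $b\le\Delta$.

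In the satisfiable case, (3) and Lemmas B.1 and B.6 give
$$\mathrm{Adaptive}\ge\Omega\big(e^{-2\ell/\sqrt L}\,n^{1-1/\alpha}\big)-O(1).$$
In the other case, $c\tau L/\ell\ge\ln\beta$, so every summand in (4) is at most $\beta^{\ell/L}$. Hence
$$\mathrm{Adaptive}=O\big(\ell\,\beta^{\ell/L}\big).$$

We have $\ln n=\Theta(\ell)$ and $\ln\ell\le\sqrt\ell\le\ell/\sqrt L$. For large $L$, the ratio of the two bounds is therefore at least $n^{1-1/\alpha-O(1/\sqrt L)}$, while $N\le n^{1+O(1/L)}$. A sufficiently large constant $L$, depending on $q$, $s$ and $\delta$, makes the ratio exceed $4N^{1-1/\alpha-\delta}$.

**Completing the reduction.** In both cases, $\ell$ is at most $L\ln|\Sigma|$ plus a computable function of the original number of variables. By Lemma B.6, the instance is built within the time allowed in Fact 1.

Suppose the stated approximation exists. Interests are deterministic, so we can compute its revenue exactly by running it on each listed type. In the satisfiable case, this revenue exceeds four times the upper bound on the optimum in the other case. Comparing it with a threshold between the two distinguishes the cases, contradicting Fact 1. ∎
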